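# Support Recovery for Orthogonal Matching Pursuit without Incoherence: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the entries of an $s^*$-sparse vector must be for orthogonal matching pursuit (OMP) to select all of them under restricted strong convexity (RSC). Somani, Gupta, Jain and Netrapalli showed that $1+\gamma$ times the noise level suffices. Their incoherence-type parameter $\gamma$ can be of order $\sqrt{s^*}$ even when the restricted condition number is bounded. We replace $\gamma$ by the minimum of a smaller parameter and a quantity that involves no incoherence and shrinks when the design has a Gaussian component. For Gaussian designs whose covariance has bounded diagonal and eigenvalues bounded below, with $n\gtrsim s^*\log d$, entries of order
$$\sigma\min\Big\{\sqrt{s^*\log d/n},\ (\log d/n)^{1/4}\sqrt{\log(1+s^*)}\Big\}$$
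suffice. At the smallest sample size this gains a factor of nearly $(s^*)^{1/4}$. We prove that our condition is tight up to constants for fixed designs, and up to a factor $\sqrt{\log s^*}$ for Gaussian designs.

## 1 Introduction

In sparse linear regression one observes $A\in\mathbb R^{n\times d}$ and $y=A\bar x+\eta$, where $\bar x$ has $s^*$ non-zero entries and $\eta$ is noise of scale $\sigma$. Support recovery asks for the locations of these entries. OMP [13] builds its answer greedily, one column at a time, and never discards a column. We ask how large the smallest entry must be, compared with the noise level $\sigma\sqrt{\log d/n}$, for OMP to find the whole support.

Under incoherence or irrepresentability conditions OMP makes no false selection, and a constant multiple of the noise level is enough. This is known for fixed designs [17, 3] and for random designs [10]; see also [7]. Under RSC alone OMP does select false columns, and one asks that its output contain the support. Zhang's $\ell_2$ error bound [19] gives this at about $\sqrt{s^*}$ times the noise level.

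The closest work to ours is Somani et al. [14]. Their main theorem replaces $\sqrt{s^*}$ by $1+\gamma$, where $\gamma$ bounds the $\ell_1$ norm of the regression of a missing true column on the selected ones. Ing and Lai [9] assume that a population version of $\gamma$ is bounded, and also that $\|\bar x\|_1$ is bounded. The rate $(\log d/n)^{1/4}$ appears in their condition, but their assumptions force $s^*\lesssim(n/\log d)^{1/4}$, a range in which this rate is weaker than Zhang's.

Backward steps [18] and non-convex penalties [12] can reach the noise level without incoherence. Chen et al. [4] obtain coordinatewise guarantees for i.i.d. designs by sample splitting. For OMP itself, we know of no earlier result that beats the factor $\sqrt{s^*}$ without an assumption of incoherence type, even for Gaussian designs.

In this work we prove such a result (Theorem 3.1). It covers an arbitrary matrix plus a Gaussian perturbation of size $\tau\ge0$, as in smoothed analysis [15]. For $\tau=0$ it sharpens the support recovery theorem of [14]. For constant $\tau>0$ it gives a threshold of order $n^{-1/4}$, up to logarithms, however large $\gamma$ and $s^*$ are. The reason is that the part of the signal not yet found acts as additional independent noise, which hides $\eta$ from the early selections. That added noise reduces selection bias is familiar from selective inference [16]. Here it happens with no change to the algorithm.

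We also give lower bounds (Theorems 4.2 and 4.3). Those of [14] concern the number of iterations and the generalization error, whereas ours concern signal strength. They show that the dependence on $\gamma$ cannot be dropped for fixed designs, and that the exponent $1/4$ is correct for Gaussian designs.

**Notation.** $A_j$ is the $j$th column of $A$, and $A_S$ is the submatrix with columns in $S$. We write $S^*=\operatorname{supp}(\bar x)$, $\beta=\min_{i\in S^*}|\bar x_i|$ and $\ell=\log(d/\delta)$. For an index set $S$, $P_S$ projects onto the span of $A_S$. For a subspace $U$, $P_U$ projects onto $U$. We put $P^\perp=I-P$. Unmarked norms are Euclidean or operator norms. The letters $C,c$ denote positive universal constants that may change between occurrences.

## 2 Preliminaries and Setting

**Algorithm 1 (OMP).** Start with $S_0=\emptyset$ and $r_0=y$. For $t=1,\dots,s$:

1. Choose $j_t\notin S_{t-1}$ maximizing $|A_j^Tr_{t-1}|$, breaking ties by index.
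2. Set $S_t=S_{t-1}\cup\{j_t\}$, and let $\hat x_t$ be a least squares fit supported on $S_t$.
3. Set $r_t=y-A\hat x_t$.

We abbreviate $P_t=P_{S_t}$, so that $r_t=P_t^\perp y$. The missing indices form the set $M_t=S^*\setminus S_t$, of size $m_t$. As in [14], *support recovery* means $S^*\subseteq S_s$.

**Definition 2.1 (Restricted constants).** $\rho_k^-$ and $\rho_k^+$ are the minimum and maximum of $\|Ax\|^2$ over $k$-sparse unit vectors. The restricted condition number is $\tilde\kappa_k=\rho_1^+/\rho_k^-$.

**Definition 2.2 (Incoherence parameters).** For $i\in S^*\setminus S$ let $c^{(i)}=(A_S^TA_S)^{-1}A_S^TA_i$. Define
$$\gamma(S)=\max_{i\in S^*\setminus S}\sum_{j\in S}|c^{(i)}_j|,\qquad \gamma_0(S)=\max_{i\in S^*\setminus S}\sum_{j\in S\setminus S^*}|c^{(i)}_j|,$$
with empty maxima equal to zero. The first is the parameter of [14]. The second counts only false selections, so $\gamma_0(S)\le\gamma(S)$.

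**Definition 2.3 (Perturbed design).** $A$ is *$\tau$-perturbed* if $A=A^0+\tau G$. Here $G$ has independent $\mathcal N(0,1)$ entries in the columns $S^*$ and zeros elsewhere, and $A^0$ is arbitrary and independent of $G$.

Every fixed design is $0$-perturbed. Perturbing all columns is a special case, since the extra terms can be absorbed into $A^0$.

The vector $\bar x$ is fixed, $\sigma>0$, and $\eta$ is independent of $(A^0,G)$. If $\tau=0$ we assume only that $\mathbb Ee^{\langle u,\eta\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. If $\tau>0$ we assume $\eta\sim\mathcal N(0,\sigma^2I)$.

**Table 1.** Values of $\beta/\sigma$ that suffice for OMP when the restricted constants are of order $n$. Here $\lambda=\sqrt{\log d/n}$, and constants are omitted.

| Result | Additional assumption | $\beta/\sigma$ |
|---|---|---|
| [17, 10] | irrepresentability | $\lambda$ |
| Zhang [19] | none | $\sqrt{s^*}\,\lambda$ |
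| Somani et al. [14] | bound on $\gamma$ | $(1+\gamma)\lambda$ |
| Theorem 3.1, $\tau=0$ | bound on $\gamma_0$ (optional) | $(1+\min\{\gamma_0,\sqrt{s^*}\})\lambda$ |
| Theorem 3.1, $\tau\asymp1$ | Gaussian noise, $n\gtrsim s^*\log d$ | $\min\{\sqrt{s^*}\,\lambda,\sqrt{\lambda\log(1+s^*)}\}$ |

## 3 Upper bounds for OMP

The perturbation enters through
$$\Gamma=\frac{\log(1+\omega\sqrt{s^*})}{\omega},\qquad \omega=\frac{\tau\beta}{\sigma},$$
with $\Gamma=\sqrt{s^*}$ when $\tau=0$. We always have $\Gamma\le\sqrt{s^*}$.

**Theorem 3.1 (Support recovery for OMP).** *Let $C_1=1050$. There is a universal constant $C_2$ for which the following holds. Let $A$ be $\tau$-perturbed. Fix $\rho^+\ge\rho^->0$, $\gamma_0\in[0,\infty]$ and $\delta\in(0,1/2]$, and put $\tilde\kappa=\rho^+/\rho^-$. Let $C_1\tilde\kappa s^*\le s\le d-s^*$, and if $\tau>0$ let $n\ge C_2\tilde\kappa s^*\ell$. Suppose that*
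$$\beta\ \ge\ C_2\big(1+\min\{\gamma_0,\Gamma\}\big)\frac{\sigma\sqrt{\rho^+\ell}}{\rho^-}.\tag{3.1}$$
*Then, outside an event of probability at most $\delta$, we have $S^*\subseteq S_s$ whenever*

1. *$\rho_1^+\le\rho^+$ and $\rho^-_{s+s^*}\ge\rho^-$, and*
2. *$\gamma_0(S_t)\le\gamma_0$ for at least half of the times $t\in\{0,\dots,s-1\}$.*

*Condition 2 is vacuous if one takes $\gamma_0=\infty$.*

**Remark 1.** Theorem 3.1 of [14] has $\gamma$ in place of $\min\{\gamma_0,\Gamma\}$ and asks for $s\ge664\,\tilde\kappa s^*\log(5\rho^+_{s+s^*}/\rho^-_{s+s^*})$. Its statement mentions $\gamma(S)$ for the final set only. Its proof applies the bound at every iteration after a short initial phase, and we read the hypothesis that way. Our theorem then contains its support recovery conclusion, up to the value of $C_2$. For conditional hardness of sublinear dependence on the condition number in sparse least squares, see [11].

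**Remark 2.** The main gain is the term $\Gamma$ for $\tau>0$. At $\tau=0$ that term essentially recovers what follows from [19]. Suppose $\rho^\pm\asymp n$, $0<\tau\le1$ and $n\ge Cs^*\ell$. The calculation in Appendix B.3 shows that (3.1) holds once
$$\beta\gtrsim\sigma\,(\ell/n)^{1/4}\sqrt{\log(1+s^*)/\tau}.$$
When $n\asymp s^*\ell$ and $\tau\asymp1$, the bound from [19] requires $\beta\gtrsim\sigma$. Ours requires $\beta\gtrsim\sigma(s^*)^{-1/4}\sqrt{\log(1+s^*)}$.

**Remark 3.** The theorem in [14] also asserts $\|\hat x_s-\bar x\|_\infty\le\sigma\sqrt{2\log(s/\delta)/\rho_s^-}$. We do not carry this over, because it fails as stated. Take $A=I_d$ and Gaussian noise, and let $d\to\infty$ with $s,\delta$ fixed. The first false selection then receives a coefficient of size about $\sigma\sqrt{2\log d}$. What recovery does give, by (A.1), is $\|A(\hat x_s-\bar x)\|^2=\|P_s\eta\|^2\le C\sigma^2s\ell$.

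**Proof sketch of Theorem 3.1** (see Appendix B for the full proof). Let $E_t=\|P_t^\perp A\bar x\|^2$. Suppose that the noise in the directions still to be explored after time $t$ has norm at most $\sqrt{E_t}/2$. A deterministic argument then shows that OMP keeps to a schedule: once $m$ indices are missing, it finishes within $O(\tilde\kappa m)$ steps.

A union bound over all supports bounds this noise by $C\sigma\sqrt{\tilde\kappa s^*\ell}$, which is the source of the factor $\sqrt{s^*}$. To do better, we split $\eta$ into pieces according to when the algorithm gains access to them. While $m$ indices are missing, $\eta$ is mixed with $\tau G_{M_t}\bar x_{M_t}$, and the accessible piece has scale at most $\sigma/\sqrt{1+\omega^2m}$. Only the remaining $O(\tilde\kappa m)$ selections can depend on a newly exposed piece. Summing over dyadic $m$ replaces $\sqrt{s^*}$ by
$$\sum_{m\text{ dyadic},\ m\le s^*}\sqrt{\frac{m}{1+\omega^2m}}\ \lesssim\ \Gamma.$$
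The schedule and the noise bound depend on each other. We prove them together by considering the first time at which the schedule fails. ∎

### 3.1 Gaussian ensemble

Corollary 3.3.2 of [14] treats identity covariance and needs $n\gtrsim(s^*)^2\ell$. The next result allows general covariance and a sample size linear in $s^*$.

**Corollary 3.2 (Gaussian ensemble: support recovery).** *Let the rows of $A$ be independent $\mathcal N(0,\Sigma)$, with $\Sigma_{jj}\le1$ and $\Sigma\succeq\mu I$ for some $\mu>0$. Let $\eta\sim\mathcal N(0,\sigma^2I)$ and $\delta\le1/2$. Suppose that $s=\lceil4C_1s^*/\mu\rceil\le d-s^*$, $n\ge Cs^*\ell/\mu$, and*
$$\beta\ge C\sigma\min\left\{\frac1\mu\sqrt{\frac{s^*\ell}{n}},\ \Big(\frac{\ell}{\mu^3n}\Big)^{1/4}\sqrt{\log(1+s^*)}\right\}.$$
*Then $S^*\subseteq S_s$ with probability at least $1-\delta$.*

## 4 Lower bounds for OMP

This section shows that, over signals with at most $s^*$ non-zero entries:

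- for fixed designs, (3.1) has the correct order in $\gamma_0$, $s^*$, $\tilde\kappa$ and $\log d$ simultaneously;
- for Gaussian designs, both regimes of Corollary 3.2 occur.

In both constructions OMP must choose among *decoys* that are equally correlated with the signal. The noise breaks the ties, so the chosen decoys carry a systematic bias. This bias cancels the correlation of one *hidden* true column, and OMP then prefers irrelevant *fillers*.

For the fixed design, take integers $p,K\ge1$ and set $D=\lfloor\sqrt d\rfloor$, $\epsilon=(2p)^{-1/2}$ and $\vartheta=4p/(6p-1)$. Let $e_0,e_i,f_i,h_{ij},o_k$ be orthonormal, where $i\le K$ and $j\le D$. Put $\bar f=K^{-1/2}\sum_if_i$. The columns are
$$a_0=\epsilon(e_0+\bar f),\qquad a_i=\vartheta\epsilon\,e_i,\qquad a_{ij}=h_{ij}+\epsilon(e_i+f_i),\tag{4.1}$$
together with enough fillers $12\,o_k$ to make $d$ columns. This uses $d+K$ orthonormal vectors. The true columns are $a_0,a_1,\dots,a_K$, the hidden one is $a_0$, and the $a_{ij}$ are decoys.

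**Lemma 4.1.** *This matrix has $\rho_1^+=144$ and $1/(16p)\le\rho_k^-\le1/(2p)$ for every $k$.*

### 4.1 Fixed designs

**Theorem 4.2.** *Let $p,K,s\ge1$, $d\ge C(s+pK)^4$, $n\ge d+K$ and $\eta\sim\mathcal N(0,\sigma^2I)$. The matrix (4.1) has $\tilde\kappa_k\asymp p$ for all $k$. There is a vector $\bar x$ with $K+1$ non-zero entries and*
$$\beta\ge c\sqrt K\,\frac{\sigma\sqrt{\rho_1^+\log d}}{\rho^-_{d}}$$
*such that, with probability at least $0.9$, $\gamma(S_t)\le\sqrt K$ for all $t\le s$ and $S^*\not\subseteq S_s$.*

Given $\gamma_0\ge1$ and $s^*\ge2$, take $K=\lfloor\min\{\gamma_0^2,s^*-1\}\rfloor$. The result then matches (3.1) at $\tau=0$ up to a constant. The failure persists for any number of iterations up to order $d^{1/4}$.

### 4.2 Gaussian designs

**Theorem 4.3.** *Let $3\le s^*\le s$, $d\ge Cs^4$ and $n\ge Cs\log d$. There are a covariance $\Sigma$ with $\Sigma_{jj}\le1$ and $\Sigma\succeq cI$, and a vector $\bar x$ with at most $s^*$ non-zero entries and*
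$$\beta\ge c\,\sigma\min\left\{\sqrt{\frac{s^*\log d}{n}},\ \Big(\frac{\log d}{n}\Big)^{1/4}\right\},$$
*with the following property. If the rows of $A$ are independent $\mathcal N(0,\Sigma)$ and $\eta\sim\mathcal N(0,\sigma^2I)$, then $S^*\not\subseteq S_s$ with probability at least $0.9$.*

Both constructions use columns of unequal norms, and they control $\tilde\kappa_s$ rather than $\rho_s^+/\rho_s^-$. This is the class of designs covered by Theorem 3.1. The proofs are in Appendix C.

## 5 Conclusion

For fixed designs we determined, up to constants, the worst-case signal strength that OMP needs under RSC. A Gaussian component in the design caps this requirement at about $n^{-1/4}$ with no incoherence assumption, and the exponent is optimal. A factor $\sqrt{\log s^*}$ remains between Corollary 3.2 and Theorem 4.3. The optimal dependence on $\mu$, and the case of non-Gaussian noise with $\tau>0$, are also left open.

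## A General properties of Gaussians

**Lemma A.1** ([5], [8]).

*(a) With probability at least $1-2e^{-h^2/2}$, an $a\times b$ standard Gaussian matrix has largest singular value at most $\sqrt a+\sqrt b+h$ and, if $a\ge b$, smallest singular value at least $\sqrt a-\sqrt b-h$.*

*(b) If $P$ is a fixed projection of rank $k$, then $\|P\eta\|^2\le\sigma^2(k+2\sqrt{kh}+2h)$ with probability at least $1-e^{-h}$.*

Condition on $A$ and take a union bound in (b). With probability at least $1-\delta/4$,
$$\|P_S\eta\|^2\le C\sigma^2|S|\ell\quad\text{for all }S\subseteq[d].\tag{A.1}$$

The next lemma is the conditioning technique of [2, 1], applied to OMP. Let $Z\in\mathbb R^{n\times N}$ be standard Gaussian. Suppose that $A_j=A_j^0+Z\alpha_j$ and $y=y^0+Z\upsilon$, with $A_j^0,\alpha_j,y^0,\upsilon$ deterministic. Define
$$U_t=\operatorname{span}(y,A_j:j\in S_t),\qquad V_t=\operatorname{span}(\upsilon,\alpha_j:j\in S_t),\qquad U_{-1}=V_{-1}=\{0\}.$$
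In round $t=0,1,\dots$ reveal first $ZP_{V_t}$ and then $P_{U_t}Z$. Let $\mathcal F_t$ be the information available after round $t$, with $\mathcal F_{-1}$ trivial.

**Lemma A.2.** *Each subspace is determined before it is used. After each revelation, let $U,V$ be the most recently used subspaces. Then $Z-P_U^\perp ZP_V^\perp$ is known, and $P_U^\perp ZP_V^\perp$ is conditionally a standard Gaussian map from $V^\perp$ to $U^\perp$.*

*Proof.* $V_0$ is deterministic. The matrix $ZP_{V_t}$ determines $y$ and $A_{S_t}$, hence $U_t$ and $r_t$. Since $r_t\in U_t$, the matrix $P_{U_t}Z$ then determines $A^Tr_t$, hence $j_{t+1}$ and $V_{t+1}$. So each revelation discloses an orthogonal projection of the unrevealed Gaussian block, chosen using earlier information only. The complementary projection is conditionally independent of it and standard Gaussian. The claim follows by induction. ∎

Fletcher and Rangan [7] used Brownian motion to describe the correlations of false columns in i.i.d. designs, before any false selection. We need a version for arbitrary covariance and arbitrary selections.

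**Lemma A.3.** *Suppose that $A^0=0$, $y^0=0$, $n>s$, and $\upsilon$ is outside the span of the $\alpha_j$. Let $\Pi_t$ project onto the orthogonal complement of $\{\alpha_j:j\in S_t\}$. Put $\varrho_t=\Pi_t\upsilon$, $R_t=\|\varrho_t\|^2$ and $T_t=\|r_t\|^{-2}$. On an extended probability space there is a standard Brownian motion $W$ in $\mathbb R^N$ such that, for $t\le s$,*
$$\frac{A_j^Tr_t}{\|r_t\|^2}=\chi_t\langle\alpha_j,\varrho_t\rangle+\langle\Pi_t\alpha_j,W(T_t)\rangle,\qquad\chi_t=\frac{1-\langle\varrho_t,W(T_t)\rangle}{R_t}.\tag{A.2}$$
*It is a Brownian motion for a filtration in which each $T_t$ is a stopping time and $j_{t+1}$ is known at time $T_t$.*

*Proof.* Almost surely $r_t\ne0$. Put $z_t=r_t/\|r_t\|^2\in U_t$, $z_{-1}=0$ and $T_{-1}=0$. We have $\langle z_t,y\rangle=1$ and $z_t\perp A_{S_t}$. Hence $z_t-z_{t-1}\perp U_{t-1}$ and $\|z_t-z_{t-1}\|^2=T_t-T_{t-1}$.

After the first revelation of round $t$, both $z_t$ and $T_t$ are known. By Lemma A.2, $P_{V_t}^\perp Z^T(z_t-z_{t-1})$ is then conditionally $\mathcal N(0,(T_t-T_{t-1})P_{V_t}^\perp)$. Add an independent Gaussian of the same variance on $V_t$, and interpolate by an independent Brownian bridge. This gives a Brownian segment on $[T_{t-1},T_t]$. At time $T_t$, complete round $t$ and make the first revelation of round $t+1$. Concatenating the segments, and continuing independently after $T_s$, defines $W$ and its filtration.

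The $V_t$ are nested, so $P_{V_t}^\perp Z^Tz_t=P_{V_t}^\perp W(T_t)$. Also $P_{V_t}Z^Tz_t=\varrho_t/R_t$, since both vectors lie in $V_t$ and have inner product $1$ with $\upsilon$ and $0$ with each selected $\alpha_j$. Substituting $P_{V_t}^\perp=\Pi_t-\varrho_t\varrho_t^T/R_t$ gives (A.2). ∎

## B Proofs of results in Section 3

### B.1 Progress and noise lemmas

The first lemma is deterministic. It combines the $\ell_1$ progress estimate of [6] with a division into epochs, in the spirit of [19].

Assume condition 1 of Theorem 3.1. Let $y=Ax+w$ be any decomposition with $\operatorname{supp}(x)=S^*$, and put $E_t=\|P_t^\perp Ax\|^2$ and $L_t=\|x_{M_t}\|_1$. We can write $P_t^\perp Ax=Az$, where $z$ is supported on $S_t\cup S^*$ and agrees with $x$ on $M_t$. Therefore
$$E_t\ge\rho^-\|x_{M_t}\|^2\ge\rho^-L_t\min_{i\in S^*}|x_i|.\tag{B.1}$$
Call a time $t$ *aligned* if $|\langle P_t^\perp Ax,w\rangle|\le E_t/2$.

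**Lemma B.1.** *Let $0\le a<b\le s$ with $M_{b-1}\ne\emptyset$. There are times $a=t_0<\dots<t_q=b$ such that the number of aligned $t\in[a,b)$ is at most*
$$128\rho^+\sum_{i<q}\frac{L_{t_i}^2}{E_{t_i}}\left(1+\frac{\|(P_{t_{i+1}}-P_{t_i})w\|^2}{E_{t_i}}\right),\qquad\text{and}\qquad\sum_{i<q}\frac{L_{t_i}^2}{E_{t_i}}\le\frac{4m_a}{\rho^-}.\tag{B.2}$$
*In particular, $b-a\le640\,\tilde\kappa m_a$ if*
$$\|(P_{S_b\cup S^*}-P_t)w\|\le\tfrac12\sqrt{E_t}\quad\text{for all }t\in[a,b).\tag{B.3}$$

*Proof.* Let $t_{i+1}$ be the first $t>t_i$ with $E_t<E_{t_i}/4$ or $t=b$. For an aligned $t\in[t_i,t_{i+1})$,
$$E_{t_i}/8\le E_t/2\le\langle Ax,r_t\rangle\le L_{t_i}|A_{j_{t+1}}^Tr_t|.$$
Consequently
$$\|r_t\|^2-\|r_{t+1}\|^2\ge\frac{|A_{j_{t+1}}^Tr_t|^2}{\rho^+}\ge\frac{E_{t_i}^2}{64\rho^+L_{t_i}^2}.$$
The total decrease during this epoch is $\|(P_{t_{i+1}}-P_{t_i})y\|^2\le2E_{t_i}+2\|(P_{t_{i+1}}-P_{t_i})w\|^2$. This proves the first bound.

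Put $D_i=M_{t_i}\setminus M_{t_{i+1}}$ for $i<q-1$, and $D_{q-1}=M_{t_{q-1}}$. These sets partition $M_a$. By Cauchy–Schwarz and (B.1),
$$L_{t_i}\le\sum_{i\le k<q}\sqrt{|D_k|E_{t_k}/\rho^-}\le\sqrt{E_{t_i}/\rho^-}\sum_{i\le k<q}2^{i-k}\sqrt{|D_k|}.$$
Young's convolution inequality gives the second bound.

Finally, $P_t^\perp Ax$ lies in the range of $P_{S_b\cup S^*}-P_t$. Under (B.3) every time is therefore aligned, and each bracket in (B.2) is at most $5/4$. ∎

For the rest of this subsection let $\tau>0$, $s=\lceil C_1\tilde\kappa s^*\rceil$ and $n\ge C_2\tilde\kappa s^*\ell$, and condition on $A^0$. Take $Z=[G_{S^*},\eta/\sigma]$, with coordinate vectors $e_j$ for $j\in S^*$ and $e_*$ for the last column. Lemma A.2 applies with
$$\alpha_j=\tau e_j\ \ (j\in S^*),\qquad\alpha_j=0\ \ (j\notin S^*),\qquad\upsilon=\tau\bar x_{S^*}+\sigma e_*.$$
Put $n_u=n-\dim U_u$, $S_{-1}=\emptyset$, $M_{-1}=S^*$ and $m_{-1}=s^*$.

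**Lemma B.2.** *With probability at least $1-\delta/2$, the following holds for every $-1\le u\le s$ and every non-empty $J$ with $M_u\subseteq J\subseteq[d]\setminus S_u$ and $|J|\le s+s^*$. Let $v=Az+z_*\eta$ be orthogonal to $U_u$, where $\operatorname{supp}(z)\subseteq S_u\cup J$, and put $\tilde z=\tau z_{S^*}+\sigma z_*e_*$. Then for all $\theta\perp V_u$ and all real $\nu$ with $|\nu-n_u|\le2|J|$,*
$$|\langle v,Z\theta\rangle-\nu\langle\tilde z,\theta\rangle|\le C\sqrt{|J|\ell}\,\|v\|\,\|\theta\|.\tag{B.4}$$

*Proof.* Condition on $\mathcal F_u$ and fix $J$. Let $Z'=P_{U_u}^\perp ZP_{V_u}^\perp$ and $g=P_{V_u}^\perp\tilde z$. Since $v=P_{U_u}^\perp(A_Jz_J+z_*\eta)$, we have
$$v=v'+Z'g,\qquad v'=P_{U_u}^\perp\big(A_J^0z_J+ZP_{V_u}(\tau z_{M_u}+\sigma z_*e_*)\big).$$
As $(z_J,z_*)$ varies, $v'$ ranges over an $\mathcal F_u$-measurable subspace $H\subseteq U_u^\perp$ of dimension at most $|J|+1$. Also $\dim V_u^\perp\le|J|+1$.

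Let $h=C\sqrt{|J|\ell}$. For large $C_2$ we have $h\le\sqrt{n_u}/6$. By Lemmas A.1(a) and A.2, except with conditional probability $(\delta/d)^{8|J|}$,
$$\|P_HZ'\|\le h,\qquad\text{and all singular values of }Z'\text{ on }V_u^\perp\text{ lie within }h\text{ of }\sqrt{n_u}.$$
Summing over $J$ and $u$ bounds the total failure probability by $\delta/2$. On the complementary event,
$$\|v\|^2\ge\|v'\|^2-2h\|v'\|\|g\|+(\sqrt{n_u}-h)^2\|g\|^2\ge\tfrac12\big(\|v'\|^2+n_u\|g\|^2\big).$$
Moreover $\langle v,Z\theta\rangle=\langle v,Z'\theta\rangle$ and $\langle\tilde z,\theta\rangle=\langle g,\theta\rangle$. The left side of (B.4) is therefore at most
$$\big(h\|v'\|+3h\sqrt{n_u}\|g\|+2|J|\|g\|\big)\|\theta\|\le Ch\|v\|\|\theta\|.\qquad∎$$

Let $\mathcal E$ be the event on which Lemma B.2, (A.1) and $|\|\eta\|^2-n\sigma^2|\le n\sigma^2/100$ all hold. It has probability at least $1-\delta$. The next lemma is the main step.

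**Lemma B.3.** *Work on $\mathcal E$ and let $E_t=\|P_t^\perp A\bar x\|^2$. Let $1\le b\le s$ with $M_{b-1}\ne\emptyset$, and put $J_u=(S_b\cup S^*)\setminus S_u$. Suppose that $|J_u|\le642\,\tilde\kappa m_u$ for all $0\le u<b$. Then for $0\le t<b$,*
$$\|(P_{S_b\cup S^*}-P_t)\eta\|\le\tfrac1{19}\sqrt{E_t}+C\sigma\sqrt{\tilde\kappa\ell}\,(\sqrt{m_t}+\Gamma).$$

*Proof.* **Step 1: the residual.** Put $f=P_t^\perp A\bar x$ and $Q=E_t+n\sigma^2$. For large $C_2$ we have $\|P_{S_b\cup S^*}\eta\|\le\sigma\sqrt n/100$ and $n-n_t\le n/100$. Hence $|\langle f,\eta\rangle|\le Q/200$ and $|\|P_t^\perp\eta\|^2-n\sigma^2|\le Q/50$. Since $r_t=f+P_t^\perp\eta$, we get $\|r_t\|^2\ge0.97\,Q$ and
$$|\langle r_t,\eta\rangle-n_t\sigma^2|\le0.035\,Q\le\|r_t\|^2/20.\tag{B.5}$$

Let $v_0$ be a unit vector in the range of $P_{S_b\cup S^*}-P_t$. Put $\phi=\langle v_0,r_t\rangle/\|r_t\|^2$ and $v=v_0-\phi r_t$. Then $\|v\|\le1$ and $v\perp U_t$. As $r_t=A(\bar x-\hat x_t)+\eta$, we have $v=Az-\phi\eta$ with $\operatorname{supp}(z)\subseteq S_b\cup S^*$.

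For $-1\le u\le t$ we have $0\le n_u-n_t\le t-u\le2|J_u|$. Thus (B.4) applies to this same $v$ at every such $u$, with $J=J_u$ and $\nu=n_t$. The assumed bound on $|J_u|$ also holds at $u=-1$, because $J_{-1}=J_0$.

**Step 2: splitting the noise.** Let $\psi_u=P_{V_u}(\sigma e_*)$, so $\psi_{-1}=0$. For $u\ge0$, the space $V_u$ is the orthogonal sum of $\operatorname{span}(e_j:j\in S_u\cap S^*)$ and the line through $\tau\bar x_{M_u}+\sigma e_*$. Therefore
$$\|\psi_u\|=\frac{\sigma^2}{\sqrt{\sigma^2+\tau^2\|\bar x_{M_u}\|^2}}\le\frac{\sigma}{\sqrt{1+\omega^2m_u}}.$$

Define $-1=u_0<\dots<u_q=t$ by letting $u_{i+1}$ be the largest $u\le t$ with $m_u\ge m_{u_i}/2$. The sequence increases strictly, since $m_u$ falls by at most one per step and $m_t\ge1$. Maximality gives $m_{u_{i+2}}<m_{u_i}/2$, so $m_{u_i}\le2^{-\lfloor i/2\rfloor}s^*$.

Set $\theta_i=\psi_{u_{i+1}}-\psi_{u_i}$ for $i<q$, and $\theta_q=\sigma e_*-\psi_t$. Then $\sum_i\theta_i=\sigma e_*$ and $\theta_i\perp V_{u_i}$. Furthermore,
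$$\|\theta_i\|\le\|\psi_{u_{i+1}}\|\le\frac{\sigma}{\sqrt{1+\omega^2m_{u_i}/2}}\quad(i<q),\qquad\|\theta_q\|\le\sigma.$$

**Step 3: summing.** Apply (B.4) at time $u_i$ to $\theta_i$, and add the results. This is legitimate for the random times $u_i$ because Lemma B.2 holds for all times at once. Since $Z(\sigma e_*)=\eta$ and $\langle\tilde z,\sigma e_*\rangle=-\phi\sigma^2$,
$$|\langle v,\eta\rangle+n_t\sigma^2\phi|\le C\sigma\sqrt{\tilde\kappa\ell}\Big(\sqrt{m_t}+\sum_{k\ge0}\min\{\sqrt{2^{-k}s^*},\,\omega^{-1}\}\Big).$$
The series is $O(\sqrt{s^*})$ if $\omega\sqrt{s^*}\le1$, and $O(\omega^{-1}(1+\log(\omega\sqrt{s^*})))$ otherwise. In both cases it is $O(\Gamma)$. Finally,
$$\langle v_0,\eta\rangle=\big(\langle v,\eta\rangle+n_t\sigma^2\phi\big)+\phi\big(\langle r_t,\eta\rangle-n_t\sigma^2\big).$$
By (B.5), the last term has absolute value at most $|\langle v_0,r_t\rangle|/20\le(\sqrt{E_t}+|\langle v_0,\eta\rangle|)/20$. Rearrange and maximize over $v_0$. ∎

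### B.2 Proof of Theorem 3.1

The three cases below are determined by the fixed parameters. In each, we assume conditions 1 and 2 and $M_s\ne\emptyset$, and reach a contradiction outside an event of probability $\delta$.

**Case 1: $\gamma_0\le\Gamma$.** As in [17], let $x$ be the least squares fit on $S^*$, and let $w=P_{S^*}^\perp\eta$. Condition on a matrix $A$ satisfying condition 1. With probability at least $1-\delta$, (A.1) holds and sub-Gaussian tail bounds give
$$\|x-\bar x\|_\infty\le C\sigma\sqrt{\ell/\rho^-}\le\beta/2,\qquad\|A^Tw\|_\infty\le C\sigma\sqrt{\rho^+\ell}.$$
By (B.1), $L_t/E_t\le2/(\rho^-\beta)$. Since $A_{S^*}^Tw=0$, for $i\in M_t$ we have $|A_i^TP_t^\perp w|\le\gamma_0(S_t)\|A^Tw\|_\infty$. Hence
$$|\langle P_t^\perp Ax,w\rangle|\le C\gamma_0(S_t)\,\sigma\sqrt{\rho^+\ell}\,L_t.$$
By (3.1), every time with $\gamma_0(S_t)\le\gamma_0$ is aligned. Also $\|P_sw\|^2\le\|P_{S_s\cup S^*}\eta\|^2\le C\sigma^2s\ell$. Lemma B.1 on $[0,s)$ now gives, for large $C_2$,
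$$\frac s2\le512\,\tilde\kappa s^*+\frac{512\rho^+\|P_sw\|^2}{(\rho^-\beta)^2}\le512\,\tilde\kappa s^*+\frac s{100}.$$
This contradicts $s\ge1050\,\tilde\kappa s^*$.

The remaining cases do not use condition 2, so we may decrease $s$ to $\lceil C_1\tilde\kappa s^*\rceil$. Take $x=\bar x$ and $w=\eta$. When $\Gamma<\gamma_0$, (B.1) and (3.1) give
$$\sqrt{E_t}\ge\beta\sqrt{\rho^-m_t}\ge C_2\,\sigma\sqrt{\tilde\kappa\ell}\,(\sqrt{m_t}+\Gamma)\qquad(t\le s).\tag{B.6}$$

**Case 2: $\Gamma<\gamma_0$ and $\tau=0$.** Here $\Gamma=\sqrt{s^*}$, so (A.1) and (B.6) imply (B.3) on $[0,s)$. Lemma B.1 gives $s\le640\,\tilde\kappa s^*$, a contradiction.

**Case 3: $\Gamma<\gamma_0$ and $\tau>0$.** Work on $\mathcal E$. Let $b$ be the smallest time for which some $0\le a<b$ satisfies $b-a>640\,\tilde\kappa m_a$. The pair $(0,s)$ has this property, so $b\le s$. By minimality, for every $0\le u<b$,
$$|J_u|\le b-u+m_u\le640\,\tilde\kappa m_u+1+m_u\le642\,\tilde\kappa m_u.$$
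Lemma B.3 and (B.6) therefore imply (B.3) on $[a,b)$ when $C_2$ is large. Lemma B.1 gives $b-a\le640\,\tilde\kappa m_a$, a contradiction. ∎

### B.3 Proof of Corollary 3.2

Since $\Sigma\succeq\mu I$, the matrix $A$ can be realized as a $\sqrt\mu$-perturbed design. By Lemma A.1(a) and a union bound over supports, condition 1 holds with $\rho^+=2n$ and $\rho^-=\mu n/2$, except with probability $\delta/2$. Apply Theorem 3.1 with $\gamma_0=\infty$ and $\delta/2$. It suffices to check that
$$\beta\ge C(1+\Gamma)\frac\sigma\mu\sqrt{\ell/n}.\tag{B.7}$$

If $\beta$ exceeds the first term of the minimum, then (B.7) follows from $\Gamma\le\sqrt{s^*}$. The same bound applies if $\omega=\sqrt\mu\,\beta/\sigma>1$, because then $\beta>\sigma/\sqrt\mu$ and $n\ge Cs^*\ell/\mu$.

In the remaining case $\omega\le1$, so $1+\Gamma\le3\log(1+s^*)/\omega$. Then (B.7) follows from $\beta^2\ge C\sigma^2\log(1+s^*)\sqrt{\ell/(\mu^3n)}$, which is the second term of the minimum. ∎

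## C Proofs of results in Section 4

We use the standard fact that the expected maximum of $k\ge2$ independent standard normal variables lies between $c\sqrt{\log k}$ and $\sqrt{2\log k}$. The hypotheses allow us to assume that $d$ exceeds any universal constant.

**Proof of Lemma 4.1.** The fillers are the longest columns, and $\|a_1\|^2\le1/(2p)$. For a coefficient vector $z$, let $\zeta_i=\sum_jz_{ij}$ and
$$\Phi=z_0^2+\sum_{i=1}^K\big[(\vartheta z_i+\zeta_i)^2+(\zeta_i+z_0/\sqrt K)^2\big].$$
Then $\|Az\|^2$ is at least $\epsilon^2\Phi$ plus the sum of the squared decoy and filler coefficients. Cauchy–Schwarz gives $\vartheta^2\sum_{i\ge1}z_i^2\le3\Phi$, and $\vartheta>2/3$. Hence $\sum_{i\ge0}z_i^2\le8\Phi$ and $\|Az\|^2\ge\|z\|^2/(16p)$. ∎

**Proof of Theorem 4.2.** In this proof $\lambda=\sigma\sqrt{\log d}$, and the *score* of a column is its inner product with the residual. Block $i$ consists of $a_i$ and the $a_{ij}$.

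Let $I_i$ index the $p$ largest values of $\langle h_{ij},\eta\rangle$, and let $X=\sum_i\sum_{j\in I_i}\langle h_{ij},\eta\rangle$. Bounding each term by the maximum in its block gives $\mathbb EX\le pK\lambda$. Splitting each block into $p$ groups of size at least $d^{1/4}$ gives $\mathbb EX\ge cpK\lambda$. Since $X$ is $\sqrt{pK}$-Lipschitz in $\eta$, the Gaussian Poincaré inequality gives $\operatorname{Var}X\le pK\sigma^2$. Set
$$\bar x_0=\beta=\frac{2\,\mathbb EX}{5\sqrt K},\qquad\Xi=\frac53\epsilon^2\beta+\epsilon\Big\langle e_0+\frac23\bar f,\eta\Big\rangle-\frac{2\epsilon^2X}{3\sqrt K}.$$
By Lemma 4.1, $\beta$ has the required size. The variable $\Xi$ has mean zero and variance at most $\sigma^2$. With probability at least $0.9$, all of the following hold:

- the coordinates of $\eta$ along the $d+K$ orthonormal vectors are at most $2\lambda$ in absolute value;
- at least $s$ of the $\langle o_k,\eta\rangle$ exceed $\lambda/2$;
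- $|\Xi|\le\lambda$.

For the second item, there are at least $d/2$ fillers, and each qualifies independently with probability at least $d^{-1/4}$. We work on this event.

**The blocks.** Choose $\bar x_K,\bar x_{K-1},\dots,\bar x_1\ge\beta$ in this order, each sufficiently large in terms of the previous choices and $d,\sigma$. Suppose that $a_1,\dots,a_{i-1}$ and some of their decoys have been selected, together with $q\le p$ decoys of block $i$, and nothing else. Then
$$P_te_i=P_tf_i=\frac{\epsilon}{1+q/p}\sum_{j\text{ selected}}a_{ij}.\tag{C.1}$$
In units of $\bar x_i\vartheta\epsilon^2/(1+q/p)$, the term $\bar x_ia_i$ contributes the following to the scores:

- $1$ for each remaining decoy of block $i$;
- $\vartheta(1+q/(2p))=(4p+2q)/(6p-1)$ for $a_i$;
- $-q/(2p\sqrt K)$ for $a_0$;
- $0$ for every other column.

All other contributions are bounded independently of $\bar x_1,\dots,\bar x_i$. So OMP takes a decoy of block $i$ when $q<p$, and takes $a_i$ when $q=p$. The decoy scores are positive and differ only through $\langle h_{ij},\eta\rangle$, so the chosen decoys are those in $I_i$.

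**After the blocks.** Once all blocks are finished, $P_t^\perp e_i=0$ and
$$P_t^\perp f_i=\tfrac23\Big(f_i-\epsilon\sum_{j\in I_i}h_{ij}\Big).$$
The score of $a_0$ is then exactly $\Xi$. A remaining decoy has score $\langle h_{ij},\eta\rangle+\epsilon\langle P_t^\perp f_i,y\rangle$, which is at most $5\lambda$ in absolute value. At least $s$ fillers have score above $6\lambda$, and selecting a filler changes no other score. Hence $a_0$ is not selected within $s$ steps.

**The parameter $\gamma$.** In a finished block, $P_tf_i=\frac23\epsilon\sum_{j\in I_i}(a_{ij}-a_i/\vartheta)$. Together with (C.1), this shows that each block contributes at most $K^{-1/2}$ to the $\ell_1$ norm of the regression coefficients of $a_0$. For a missing $a_i$, (C.1) bounds that norm by $1/2$. Thus $\gamma(S_t)\le\sqrt K$. ∎

**Proof of Theorem 4.3.** By scaling, take $\sigma=1$. In this proof $\lambda=\sqrt{\log d/n}$. We choose universal constants in this order: $\Lambda$ large, then $Q$ large, then $\varepsilon\le Q^{-2}$ small. Constants in $O(\cdot)$ depend on none of them. We may assume $\sqrt s\,\lambda\le\varepsilon$. Put
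$$K=\lfloor\min\{s^*/3,\ \varepsilon/\lambda\}\rfloor\ge1,\qquad D=\lfloor\sqrt d\rfloor.$$

**Step 1: construction.** Take an orthonormal basis $e_*,e_0,e_i,g_i,f_i,h_{ij},o_k$, with $i\le K$ and $j\le D$. Put $\bar f=K^{-1/2}\sum_if_i$ and define
$$\alpha_0=e_0+\bar f,\qquad\alpha_i^\pm=2e_i\pm60g_i,\qquad\alpha_{ij}=3e_i+g_i+7f_i+h_{ij}.$$
Add fillers $\Lambda o_k$ to obtain $d$ vectors, and let $\Sigma$ be their Gram matrix.

In a linear combination of these vectors, the $e_0,h_{ij},o_k$ coordinates determine the hidden, decoy and filler coefficients. The $f_i$ coordinates then determine the sum of the decoy coefficients in each block. The $e_i,g_i$ coordinates determine the remaining coefficients. Each of these linear maps has norm $O(1)$, so $\Sigma\succeq cI$. The diagonal is bounded, and a final constant rescaling of $A$ and $\bar x$ makes it at most one.

Give $\alpha_i^+$ and $\alpha_i^-$ the coefficient $B_i/4$, where
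$$B_i=B\Big(1+\frac{K-i}{20K}\Big),\qquad B=Q\sqrt K\lambda.$$
Give $\alpha_0$ a coefficient $\beta\le\sqrt K\lambda$, to be fixed in Step 4. The sparsity is $2K+1\le s^*$. Lemma A.3 applies with $\eta=Ze_*$ and $\upsilon=e_*+\beta\alpha_0+\sum_iB_ie_i$. We call (A.2) the *score* of column $j$. For every $t$,
$$1\le R_t\le\|\upsilon\|^2=1+O(Q^2\varepsilon^2)=1+O(\varepsilon).$$

With probability at least $0.95$ the following hold.

1. For all $t\le s$, $nT_t=R_t^{-1}(1+O(\sqrt{t+1}\,\lambda))$. In particular, $T_t\in I:=[1/(2n),2/n]$.
2. For all $T\le2/n$, $|\langle v,W(T)\rangle|\le3\lambda$ when $v$ is a basis vector or $\bar f$.
3. At least $s$ fillers satisfy $\langle o_k,W(T)\rangle\ge\lambda/4$ throughout $I$.

Item 1 follows from Lemma A.1(a) on the subspaces $\operatorname{span}(\upsilon,\alpha_j:j\in S)$, with a union bound over $S$. Item 2 follows from the reflection principle. For item 3, each of at least $d/2$ independent coordinates exceeds $\lambda/2$ at time $1/(2n)$ with probability at least $d^{-1/3}$. It then stays above $\lambda/4$ on $I$ with probability at least $1/2$. Steps 2, 3 and 5 take place on this event.

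**Step 2: OMP handles one block at a time.** Block $i$ consists of $\alpha_i^\pm$ and the $\alpha_{ij}$. The inner products with $\Pi_te_i$ are as follows.

| Selected in block $i$ | unselected decoy | $\alpha_i^-$ | $\alpha_i^+$ |
|---|---|---|---|
| nothing | $3$ | $2$ | $2$ |
| one decoy | $0.05$ | $4.7$ | $-1.3$ |
| one decoy and $\alpha_i^-$ | in $[-1,1]$ | $0$ | $>3.37$ |
| one decoy and both $\alpha_i^\pm$ | $0$ | $0$ | $0$ |

In the second row, $\Pi_te_i=e_i-\alpha_{ij}/20$. In the third row, the entry for $\alpha_i^+=4e_i-\alpha_i^-$ equals $4\|\Pi_te_i\|^2=4(0.85-4.7^2/3555.4)$. The decoy entry there is $-\langle h_{ij},\Pi_te_i\rangle$, where $j$ is the selected decoy. Call a block *new* in the first row, *open* in the next two, and *finished* in the last.

Suppose that every block is in one of these states, at most one is open, and neither $\alpha_0$ nor a filler has been selected. Each of $\Pi_te_i$ and $\Pi_tf_i$ has at most four non-zero coordinates. So $\|\Pi_t\alpha_0\|_1$ and $\|\varrho_t\|_1$ are $O(\sqrt K)$, and item 2 gives
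$$\langle\varrho_t,W(T_t)\rangle=O(\sqrt K\lambda)=O(\varepsilon/\sqrt K).\tag{C.2}$$
In particular $\chi_t=1+O(\varepsilon)$. By (A.2):

- a column of block $i$ has score $\chi_tB_i$ times its table entry, plus $O(\lambda)$;
- the hidden column has absolute score at most $1.05\chi_tB+O(\sqrt K\lambda)$, since $\langle f_i,\Pi_te_i\rangle=0$ unless block $i$ is open;
- every filler has absolute score at most $3\Lambda\lambda$.

We have $B\le B_i\le1.05B$ and $3\cdot1.05<3.37$. For large $Q$, OMP therefore advances the open block to the next row of the table if there is one. Otherwise it takes a decoy of a new block. By induction, all blocks are finished after $3K$ steps. If block $i$ is opened at step $t_i+1$, its chosen decoy maximizes $\langle h_{ij},W(T_{t_i})\rangle$ over $j$.

**Step 3: the opening times are nearly deterministic.** If $i'-i>\sqrt K$, then $B_i-B_{i'}>Q\lambda/20$, so block $i$ is opened before block $i'$. The set of new blocks at time $t_i$ thus differs from $\{i,\dots,K\}$ in at most $2\sqrt K$ elements. Hence
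$$R_{t_i}=1+\sum_{i'\ge i}B_{i'}^2+O(\sqrt KB^2+\beta^2),$$
and the error is $O(\varepsilon/\sqrt K)$. By item 1 and $t_i\le3K$, we have $T_{t_i}\in[T_i^-,T_i^+]\subseteq I$, where
$$T_i^\pm=\frac1n\left[\Big(1+\sum_{i'\ge i}B_{i'}^2\Big)^{-1}\pm\frac{C\varepsilon}{\sqrt K}\right].$$
Here $C$ does not depend on $\Lambda,Q,\varepsilon$. These endpoints are deterministic and do not depend on $\beta$.

**Step 4: the selection bias concentrates.** This step is unconditional. Let $\theta_i$ be the stopping time $T_{t_i}$ clipped to $[T_i^-,T_i^+]$, with $\theta_i=T_i^+$ if no column of block $i$ is selected. Put $Y_i(T)=\max_j\langle h_{ij},W(T)\rangle$, and let $h_i^*$ be the vector $h_{ij}$ attaining the maximum at time $\theta_i$. We have $\mathbb EY_i(T)=\mathfrak m\sqrt T$ with $c\sqrt{\log d}\le\mathfrak m\le\sqrt{\log d}$. Define
$$\bar X=\sum_i\mathbb EY_i(T_i^+),\qquad\beta=\frac{7\bar X}{51\sqrt K}\in[c\sqrt K\lambda,\sqrt K\lambda].$$

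Let $\Delta_i=Y_i(T_i^+)-\langle h_i^*,W(T_i^+)\rangle\ge0$. Since $Y_i$ is a submartingale, optional stopping gives
$$\mathbb E\Delta_i=\mathbb EY_i(T_i^+)-\mathbb EY_i(\theta_i)\le\mathfrak m\Big(\sqrt{T_i^+}-\sqrt{T_i^-}\Big)=O(\varepsilon\lambda/\sqrt K).$$
For $T\ge\max_i\theta_i$, the sum $X(T)=\sum_i\langle h_i^*,W(T)\rangle$ satisfies
$$X(T)-\bar X=\Big(\sum_iY_i(T_i^+)-\bar X\Big)-\sum_i\langle h_i^*,W(T_i^+)-W(\theta_i)\rangle+N(T)-\sum_i\Delta_i,$$
where $N(T)=\sum_i\langle h_i^*,W(T)-W(T\wedge\theta_i)\rangle$.

The first term is a centered sum of independent variables, each of variance at most $2/n$. The second term and $N$ are Brownian integrals with quadratic variation at most $2K/n$ up to time $2/n$, because the $h_i^*$ are orthonormal. Apply Chebyshev's and Doob's inequalities to these three terms, noting that $K/n=K\lambda^2/\log d$. Apply Markov's inequality to $\sum_i\Delta_i$, whose mean is $O(\varepsilon\sqrt K\lambda)$. For small $\varepsilon$ and large $d$, with probability at least $0.95$,
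$$|X(T)-\bar X|\le\sqrt K\lambda\quad\text{for all }T\in[\max_i\theta_i,\ 2/n].\tag{C.3}$$

**Step 5: the hidden column is not selected.** Assume (C.3) as well. Suppose that $t\ge3K$ and only fillers have been selected since step $3K$. Then $\Pi_tf_i=(f_i-7h_i^*)/50$ and $\varrho_t=e_*+\beta\Pi_t\alpha_0$. Thus $R_t=1+\frac{51}{50}\beta^2$. Estimate (C.2) still holds, so $\chi_t=1+O(\varepsilon/\sqrt K)$. The hidden column has score
$$\frac{51}{50}\chi_t\beta+\Big\langle e_0+\frac{\bar f}{50},W(T_t)\Big\rangle-\frac{7X(T_t)}{50\sqrt K}=O(\lambda),$$
by the choice of $\beta$, item 2 and (C.3). Every remaining decoy also has score $O(\lambda)$. By item 3, if $t<s$ some unselected filler has score at least $\Lambda\lambda/4$. For large $\Lambda$ the next selection is again a filler.

Hence, with probability at least $0.9$, the hidden column is missing from $S_s$. Finally, $\beta\ge c\sqrt K\lambda\ge c\min\{\sqrt{s^*}\,\lambda,\sqrt\lambda\}$, as required. ∎
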